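\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator*{\osc}{osc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{The Sharp Gain of Gaussian Primitive Fusion at Any Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pyramid fusion mixes two images convexly in every band, yet its output can lie far outside the range of both.
Gaussian Primitive Fusion (GPF) stores the mixing scores on $K$ normalized Gaussians and renders them on any grid.
We ask how strongly this readout can amplify the difference between the sources as the grid is refined and the pyramid deepens.
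We determine the worst-case $L^p$ gain up to absolute constants, jointly in $K$, the depth $L$ and $p\in[1,\infty]$.
In $L^2$ it has order $\sqrt{\min(\log 2K,L)}$, so it stays bounded at all resolutions, however narrow the primitives or large the scores.
With per-pixel or sinusoidal scores it grows like $\sqrt L$.
The proof rests on a geometric result: the zero set of a signed sum of $K$ Gaussians in $\R^d$ meets $O_d(K^{2d+1}M^{d-1})$ of the $M^d$ cells of any product grid.
The general Pfaffian estimates for such sets carry a factor $2^{\Theta(K^2)}$.
\end{abstract}

\section{Introduction}

Multiscale fusion splits each source into bands, blends corresponding bands with weights in $[0,1]$, and sums the results~\citep{burt,mertens}. The bands of one image contain large terms of opposite sign that cancel in synthesis. Unequal weights can remove this cancellation, and the output then overshoots. This effect is a known limitation of exposure fusion~\citep{hessel18,hessel20}.

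GPF~\citep{cai} separates the weights from the output grid. Its scores are normalized combinations of $K$ Gaussian primitives, and the grid is chosen after they have been learned. If that grid is refined at a fixed pyramid depth, the detail bands of the continuous sources tend to zero and their scores lose all effect. To keep the physical scale of the coarsest band, the depth must grow with the resolution. Each added level is then another opportunity for overshoot. This raises a question specific to the representation: \emph{does the number of primitives alone limit the amplification, on every grid and at every depth?}

Smoothness does not settle this question. The primitives may be arbitrarily thin and the scores arbitrarily large, so the weights may jump from $0$ to $1$ between adjacent pixels. We show that they can do so only on few cells, in every window and at every scale. As a result, only about $\log K$ levels can reinforce one another in $L^2$. This paper makes three contributions:
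\begin{enumerate}[leftmargin=1.5em,itemsep=1pt]
\item We determine the worst-case $L^p$ gain of the GPF readout for all $K$, $L$ and $p$. The analysis includes the normalizer, the averaging of scores before the sigmoid, and ceiling-halved grids with noninteger ratios.
\item We prove cell-count and tube-volume bounds for zero sets of Gaussian and exponential sums that are polynomial in the number of terms, in every fixed dimension.
\item We derive a resolution-free tail bound for overshoot, and show that $L$ shared sinusoids can have a gain that requires exponentially many Gaussians.
\end{enumerate}

\section{Related Work}

\paragraph{Pyramid fusion and its stability.}
Bandwise blending goes back to \citet{burt}. \citet{hessel18} analyzes its out-of-range artifact, and \citet{hessel20} modify exposure fusion to remove it. \citet{do} study the unweighted pyramid as a frame, and \citet{leeb} proves stability of Laplacian pyramids for function extension. Theorem~A.1 of \citet{cai} concerns approximation by the primitives and their sensitivity to displacement. We know of no earlier bound on the weighted readout in terms of the number of primitives.

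\paragraph{Multiscale sums with variable coefficients.}
For martingale transforms, \citet{burkholder} found the sharp $L^p$ constant $\max(p,p')-1$. Weights that vary at the scale of their own band behave like symbols of type $(1,1)$, which can be unbounded on $L^2$~\citep{ching}. Our sinusoidal example adapts Ching's idea. A square root of a logarithm also appears for maxima of finitely many Mikhlin multipliers~\citep{ghs}. That bound depends on the number of multipliers, while here the number of weight patterns is unbounded at fixed $K$. Our estimates use the convexity method for square functions and the covering argument for Carleson measures, both classical~\citep{stein}.

\paragraph{Zero sets of Gaussian sums.}
Covering bounds for exponential polynomials~\citep{friedland} and tube bounds for Pfaffian hypersurfaces~\citep{lezeau} count components or critical points by the theorem of \citet{khovanskii}. This costs at least $2^{K(K-1)/2}$ for $K$ exponentials. \citet{lezeau} obtain polynomial bounds for shallow sigmoid networks with rational weights and a fixed lattice constant. On a line, Wronskians give polynomial zero counts~\citep{voorhoeve,koiran,binyamini}. In higher dimensions, \citet{binyamini} list a polynomial count of the critical points of a Gaussian mixture as open. We use the Wronskian chain of those one-dimensional proofs to move a zero from the interior of a cell to its boundary. This gives a polynomial cell count without counting components of the zero set.

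\section{Gain of Gaussian Primitive Fusion}

Let $Q=(n_1,n_2)$ be an output grid and $L\ge1$ a depth. We call $Q$ \emph{admissible} if $\min(n_1,n_2)>2^{L-1}$, which means that all $L$ halvings reduce both dimensions. We rescale the domain to $\Omega=[0,n_1]\times[0,n_2]$, which preserves the family of Gaussians. Arrays are identified with step functions on $\Omega$, and norms and adjoints refer to Lebesgue measure.

\subsection{Readout on an output grid}

We recall the construction of \citet{cai}, indexing bands by level. Given centers $\mu_k$, covariances $\Sigma_k\succ0$, an offset $\epsilon>0$ and real coefficients $a_{k,\ell}$, put
\begin{equation}
 g_k(x)=e^{-\frac12(x-\mu_k)^\top\Sigma_k^{-1}(x-\mu_k)},\qquad
 \phi_k=\frac{g_k}{\epsilon+\sum_{j=1}^Kg_j},\qquad
 q_\ell=\sum_{k=1}^Ka_{k,\ell}\phi_k .
\end{equation}
Level $\ell$ is the uniform grid $Q_\ell$ with $\lceil n_i/2^\ell\rceil$ cells on axis $i$. The map $P_\ell$ averages from $Q_\ell$ to $Q_{\ell+1}$ by area. The lift $U_\ell$ from $Q_{\ell+1}$ to $Q_\ell$ interpolates bilinearly between cell centers, with constant extension beyond the outermost centers. Write
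\begin{equation}
 E_\ell=P_{\ell-1}\cdots P_0,\qquad S_\ell=U_0\cdots U_{\ell-1},\qquad
 B_\ell=(\Id-U_\ell P_\ell)E_\ell ,
\end{equation}
with $E_0=S_0=\Id$. The weight at level $\ell$ is $\alpha_\ell=\sigma(E_\ell q_\ell)$, where $q_\ell$ is first sampled at the pixel centers and $\sigma(t)=1/(1+e^{-t})$. Since the unweighted bands sum to the input, the fusion of two source images satisfies
\begin{equation}
 J^{\rm fus}=J^{(1)}+T\bigl(J^{(2)}-J^{(1)}\bigr),\qquad
 Tf=S_L(\alpha_LE_Lf)+\sum_{\ell<L}S_\ell(\alpha_\ell B_\ell f).
 \label{eq:T}
\end{equation}

\subsection{Worst-case gain}

The norm of $T$ measures how far the output can move away from a source, relative to the difference between the sources. It also controls how a source error propagates once the scores are frozen. Define
\begin{equation}
 \Gamma_p(K,L)=\sup\|T\|_{L^p\to L^p},
\end{equation}
where the supremum runs over admissible grids, geometries of $K$ primitives and coefficients. Let $p'=p/(p-1)$ and $p^*=\max(p,p')$. Theorem~\ref{thm} (Appendix~\ref{app}) gives
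\begin{equation}
 \boxed{\;\Gamma_p(K,L)\asymp\sqrt{\min(p^*,L)\,\min(p^*+\log K,\;L)}\;}
 \label{eq:law}
\end{equation}
for all $K,L\ge1$ and $1\le p\le\infty$, where $\asymp$ denotes equality up to absolute constants. Thus the gain has order $L$ until $L\approx p^*$, has order $\sqrt{p^*L}$ until $L\approx p^*+\log K$, and then stops growing.

\subsection{Level sets of the scores}

A weight changes between neighboring cells only if level sets of its score pass nearby. It is not enough to bound the length of these level sets. Because scores are averaged before the sigmoid, a tall spike inside a tiny closed level curve can flip the weight of a whole cell. We must therefore count every cell that a level set touches. The equation $q_\ell=t$ reads $\sum_k(a_{k,\ell}-t)g_k-t\epsilon=0$, and the first part of Theorem~\ref{thm} shows that, for $t\ne0$, its solutions touch $O(K^5M)$ cells of any $M\times M$ block.

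In a given window, the weights that live $j$ levels below the size of the window consequently have mean local oscillation $O(K^52^{-j})$. This is small once $j$ exceeds a multiple of $\log K$. The appendix turns this decay into the upper bound in Eq.~\eqref{eq:law}. With the Khovanskii factor in place of $K^5$, the same argument would give $K$ instead of $\sqrt{\log 2K}$ in $L^2$.

\section{Comparisons and Discussion}

\paragraph{Choice of score representation.}
Table~\ref{tab} compares three representations under the same readout. Per-pixel scores give unbounded gain as the depth grows. A small shared dictionary does not by itself prevent this, since $L$ sinusoids already attain the per-pixel order. By Eq.~\eqref{eq:law}, Gaussians need $K=e^{\Omega(L)}$ to do the same.

\begin{table}[h]\centering
\caption{Order of the worst-case $L^2$ gain. Every entry is both an upper and a lower bound.}\label{tab}
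\medskip
\begin{tabular}{lcc}\toprule
Scores & Depth $L$ & Supremum over depths\\\midrule
Free value at every pixel & $\sqrt L$ & $\infty$\\
$L$ shared sinusoids & $\sqrt L$ & $\infty$\\
$K$ shared Gaussians & $\sqrt{\min(\log 2K,L)}$ & $\sqrt{\log 2K}$\\\bottomrule
\end{tabular}
\end{table}

\paragraph{Overshoot.}
Let both source images take values in $[0,1]$. The case $p=\infty$ shows that individual pixels can overshoot by an amount of order $L$ in deep pyramids. Such pixels are rare. On every admissible grid and at every depth,
\begin{equation}
 \frac{\bigl|\{x:\operatorname{dist}(J^{\rm fus}(x),[0,1])>t\}\bigr|}{|\Omega|}
 \le C\exp\!\left[-c\min\!\left(t,\frac{t^2}{\log 2K}\right)\right],\qquad t>0.
 \label{eq:tail}
\end{equation}

\paragraph{Scope.}
The upper bound holds for arbitrary source images, and also when each band has its own $K$ primitives. For $p\le2+\log_2K$, the lower bound holds with sources on the same primitives as the scores, as in GPF. For larger $p$, our examples use general images. These are worst-case statements with unoptimized constants. They do not distinguish the representations at the default depth $L=2$ of \citet{cai}, and we make no claim about the scores that training selects.

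\section{Conclusion}

The number of primitives bounds the gain of the GPF readout in every $L^p$ with $1<p<\infty$, independently of resolution, depth, geometry and score magnitude. The supremum over depths has order $p^*+\sqrt{p^*\log K}$. The logarithm comes from a polynomial bound on the number of cells touched by a Gaussian level set, which holds in every fixed dimension and extends to real exponential polynomials.

\appendix
\numberwithin{equation}{section}
\section{Level-set geometry and fusion gain}
\label{app}

This appendix contains the formal statement and all proofs. The letters $c,C$ denote positive absolute constants, and $C_d$ depends only on $d$. Besides Riesz--Thorin interpolation, we use three classical facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em,itemsep=1pt]
\item The real zero set of a polynomial of degree at most $E\ge1$ on $\R^i$ has at most $E(2E-1)^{i-1}$ components~\citep{milnor}.
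\item The uncentered maximal operator $\cM$ over axis-parallel squares in $\R^2$ has norm at most $Cs'$ on $L^s$, $1<s<\infty$~\citep[Chapter~I]{stein}.
\item Wronskians satisfy Jacobi's identity $W\bigl(W(\mathbf f,g),W(\mathbf f,h)\bigr)=W(\mathbf f)\,W(\mathbf f,g,h)$ for every finite list $\mathbf f$ of smooth functions. The empty Wronskian is $1$.
\end{enumerate}

\subsection{Statement}

An \emph{$M$-grid} in $\R^d$ consists of the $M^d$ closed boxes obtained by choosing $M$ consecutive intervals, of arbitrary positive lengths, on each axis.

\begin{theorem}[Polynomial cell count and sharp gain]
\label{thm}\leavevmode
\begin{enumerate}[leftmargin=1.5em,itemsep=3pt]
\item \textbf{Cell count.} Let $F=\sum_{k=1}^Kc_ke^{\psi_k}\not\equiv0$ on $\R^d$, where $c_k$ and $\psi_k$ are real polynomials of degrees at most $D\ge0$ and $\kappa\ge1$, respectively. Put $\Delta=D+\kappa K$. The zero set $Z(F)$ meets at most
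\begin{equation}
 C_dK^{2d}\Delta\,M^{d-1}
 \label{eq:count}
\end{equation}
cells of any $M$-grid. For $0<h\le1$, the points of $[0,1]^d$ within distance $h$ of $Z(F)$ have volume at most $C_dK^{2d}\Delta\,h$.

\item \textbf{Sharp gain.} Equation~\eqref{eq:law} holds for all $K,L\ge1$ and $1\le p\le\infty$, with constants independent of $\epsilon$. If $p\le2+\log_2K$, the lower bound remains valid when the input of $T$ is restricted to sampled linear combinations of $\phi_1,\dots,\phi_K$.

\item \textbf{Other scores and overshoot.} With arbitrary score arrays, the worst-case $L^p$ gain has order $\sqrt{\min(p^*,L)L}$. With scores in the span of $\sin(\pi2^{-j}x_1)$, $0\le j<L$, the worst-case $L^2$ gain has order $\sqrt L$. With Gaussian scores, Eq.~\eqref{eq:tail} holds.
\end{enumerate}
\end{theorem}

Section~\ref{sec:cells} proves the first part. Sections~\ref{sec:step}--\ref{sec:upper} prove the upper bound on the gain, Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:other} proves the third part.

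\subsection{Counting cells by Wronskians}
\label{sec:cells}

Take all Wronskians with respect to $x_1$, and write $\partial=\partial/\partial x_1$ and $f_k=c_ke^{\psi_k}$. Define
\begin{equation}
 W_j=W(f_1,\dots,f_j),\qquad V_j=W(f_1,\dots,f_j,F),\qquad W_0=1,\quad V_0=F.
\end{equation}
By linearity, $V_j=\sum_{k>j}W(f_1,\dots,f_j,f_k)$. Whenever $V_j\not\equiv0$, we can therefore reorder the remaining terms so that $W_{j+1}\not\equiv0$. This process stops at some $1\le N\le K$ with $V_N\equiv0$, and none of $V_0,\dots,V_{N-1},W_1,\dots,W_N$ is identically zero. By (F3), wherever $W_{j+1}\ne0$,
\begin{equation}
 \partial\!\left(\frac{V_j}{W_{j+1}}\right)=\frac{W_jV_{j+1}}{W_{j+1}^2},\qquad 0\le j<N.
 \label{eq:jacobi}
\end{equation}
For $i\le K$, the derivative $\partial^if_k$ is $e^{\psi_k}$ times a polynomial of degree at most $\Delta$. After division by $e^{\psi_1+\dots+\psi_j}$, the function $W_j$ is thus a polynomial of degree at most $K\Delta$. After the same division, $V_j$ for $j<N$ has the form of $F$, with $D$ replaced by $K\Delta$. Its parameter $\Delta$ is then $K\Delta+\kappa K\le2K\Delta$. We argue by induction on $d$.

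\paragraph{One dimension.}
This step is the classical Wronskian count. Let $z(\cdot)$ be the number of distinct real zeros. By Eq.~\eqref{eq:jacobi} and analyticity, $V_{N-1}$ is a nonzero multiple of $W_N$, so $z(V_{N-1})\le K\Delta$. For $j<N-1$, Rolle's theorem on the intervals cut out by the zeros of $W_{j+1}$ gives
\[
 z(V_j)\le2z(W_{j+1})+1+z(W_j)+z(V_{j+1})\le z(V_{j+1})+4K\Delta .
\]
Hence $z(F)\le4K^2\Delta$, and each zero lies in at most two cells.

\paragraph{Moving a zero to the boundary.}
Let $d\ge2$. Suppose that a closed box $B$ contains a zero of $F$ and no zero of $W_1\cdots W_N$. We claim that some $V_j$ with $j<N$ vanishes at a boundary point of $B$.

Take the largest $j<N$ such that $V_j$ has a zero $x\in B$, and set $G=V_j/W_{j+1}$. By Eq.~\eqref{eq:jacobi}, $\partial G$ is nowhere zero on $B$ if $j<N-1$, and identically zero if $j=N-1$. In both cases $G$ is monotone on the chord of $B$ through $x$ in direction $x_1$. Thus $G\le0$ at one end of the chord and $G\ge0$ at the other. The boundary of $B$ is connected because $d\ge2$, so $G$ vanishes somewhere on it. This proves the claim.

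\paragraph{Counting.}
We may assume that no grid vertex is a zero of any of $V_0,\dots,V_{N-1},W_1,\dots,W_N$. Indeed, these are nonzero analytic functions, so a small generic perturbation of the grid achieves this, with the outer hyperplanes moved outward. A point of an old cell lies in a new cell whose indices differ by at most one. The old count is therefore at most $3^d$ times the new one.

A polynomial of degree at most $E\ge1$ that is nonzero at all vertices has zeros in at most $C_dEM^{d-1}$ cells. We recall the standard argument~\citep[cf.][]{friedland}. In each such cell, choose a face of least dimension $i\ge1$ containing a zero. The relative boundary of this face has no zero, so its relative interior contains a whole component of the zero set in the flat that it spans. There are at most $C_dM^{d-i}$ such flats, and a face belongs to at most $2^d$ cells. By (F1), the count is at most $C_d\sum_{i=1}^dE^iM^{d-i}$. This gives the assertion when $E\le M$, and otherwise it is trivial.

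The cells containing a zero of some $W_j$ thus number at most $C_dK^2\Delta M^{d-1}$. By the claim, every other cell meeting $Z(F)$ has a facet containing a zero of some $V_j$, $j<N$. There are $d(M+1)$ grid hyperplanes, and $V_j$ is not identically zero on any of them. By induction, these cells number at most
\[
 2\cdot d(M+1)\cdot K\cdot C_{d-1}K^{2d-2}(2K\Delta)M^{d-2}\le C_dK^{2d}\Delta M^{d-1}.
\]
This proves Eq.~\eqref{eq:count}. For the volume bound, use the uniform grid on $[-1,2]^d$ with $M=\lceil1/h\rceil$ and enlarge each counted cell by $h$.

\subsection{One step of the pyramid}
\label{sec:step}

Fix an admissible grid and put $\eta_\ell=2^{\ell-L}$. For $\ell\le L$, the cells of $Q_\ell$ have sides in $[2^{\ell-1},2^\ell]$. Along one axis, a step $\ell<L$ passes from $\nu\ge2$ cells of width $h$ to cells of width $h'$, where
\begin{equation}
 h'/h\in\{2,\;2\nu/(\nu+1)\},\qquad 3/2\le h'/h\le2,\qquad 1/\nu\le2\eta_\ell .
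\end{equation}
For a cell $I\in Q_\ell$, let $I^*$ consist of the cells of $Q_\ell$ whose indices differ from those of $I$ by at most $3$. Write $\osc=\max-\min$.

\begin{lemma}\label{lem:parts}
We have $|U_\ell^*\one-\one|\le C\eta_\ell$. For arrays $v,w$ on $Q_\ell$,
\begin{equation}
 |\langle(\Id-U_\ell P_\ell)v,w\rangle|
 \le C\sum_{I\in Q_\ell}|I|\,\Bigl(\osc_{I^*}v\Bigr)\Bigl(\osc_{I^*}w+\eta_\ell|w(I)|\Bigr).
 \label{eq:parts}
\end{equation}
\end{lemma}

\begin{proof}
First work on one axis $[0,n]$, with fine centers $x_i=(i-\frac12)h$. If $z$ is an interior endpoint of a coarse cell, then $U\one_{[0,z]}$ has values $\chi((z-x_i)/h')$, where $\chi(t)=\min(1,\max(0,t+\frac12))$. Replacing $h'$ by $2h$ changes at most two of these values, each by $O(1/\nu)$. Now $\chi((z-x_i)/(2h))$ is the fraction of $[x_i-h,x_i+h]$ to the left of $z$. Up to endpoints, these intervals cover $[-h/2,h/2]$ once and $[h/2,n-h/2]$ twice, so $h\sum_i\chi((z-x_i)/(2h))=z$. Therefore
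\begin{equation}
 \textstyle\int U\one_{[0,z]}=z+O(h/\nu),
 \label{eq:mass}
\end{equation}
which also holds for $z=0$ and $z=n$. Taking differences gives $U^*\one=\one+O(1/\nu)$.

Let $y_b=(\Id-UP)\one_{[0,bh]}$. Since $(UPv)(i)$ is a convex combination of values within three cells of $i$, we have $|y_b|\le1$, and $y_b(i)=0$ for $|i-b|>3$. The array $P\one_{[0,bh]}$ has integral $bh$ and is a convex combination of coarse steps $\one_{[0,z]}$. Equation~\eqref{eq:mass} thus gives $\sum_iy_b(i)=O(1/\nu)$. Because $UP\one=\one$,
\[
 \langle(\Id-UP)v,w\rangle=h\sum_{b<\nu}\bigl(v(b)-v(b+1)\bigr)\sum_iy_b(i)w(i).
\]
Writing $w(i)=w(b)+(w(i)-w(b))$ proves Eq.~\eqref{eq:parts} on one axis.

In two dimensions, $U_\ell^*\one$ is a product of one-dimensional factors. Also $U_\ell P_\ell=\Pi_1\Pi_2$, where $\Pi_i$ is $UP$ along axis $i$. Apply the one-dimensional estimate to both terms of $\Id-\Pi_1\Pi_2=(\Id-\Pi_1)+(\Id-\Pi_2)\Pi_1$. The map $\Pi_1$ is a local average and commutes with differences along axis $2$, which gives Eq.~\eqref{eq:parts}.
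\end{proof}

The map $P_\ell$ contracts every $L^p$. The map $U_\ell$ has norm $1$ on $L^\infty$ and at most $1+C\eta_\ell$ on $L^1$. Since $\sum_{\ell<L}\eta_\ell<1$,
\begin{equation}
 \|E_\ell\|_{p\to p},\ \|B_\ell\|_{p\to p},\ \|S_\ell\|_{p\to p},\ \|S_\ell^*\|_{p\to p}\le C,\qquad1\le p\le\infty.
 \label{eq:uniform}
\end{equation}

\subsection{Energy across levels}

A \emph{pyramid} of an image $u\ge0$ is either of the sequences $u_\ell=E_\ell u$ and $u_\ell=S_\ell^*u$. For $I\in Q_\ell$, set
\begin{equation}
 u_I=\max_{I^*}u_\ell,\qquad \delta_Iu=\osc_{I^*}u_\ell\le u_I .
\end{equation}
The symbol $\sum_I$ denotes summation over all cells of all levels $\ell<L$. Extend images by zero outside $\Omega$.

Step $j$ of a pyramid moves mass by $O(2^j)$. Hence there is an absolute $C_0\ge1$ such that $u_\ell$ on $I^*$ depends only on pixels contained in $\widehat I$, the square of side $C_02^\ell$ concentric with $I$. Both kinds of pyramid preserve positivity and integrals, so
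\begin{equation}
 u_I\le\frac{C}{|\widehat I|}\int_{\widehat I}u\le C\inf_I\cM u .
 \label{eq:local}
\end{equation}

\begin{lemma}\label{lem:energy}
For either pyramid of $u\ge0$ and $1<s\le2$,
\[
 \sum_I|I|\,u_I^{s-2}(\delta_Iu)^2\le Cs'\|u\|_s^s,
\]
where terms with $u_I=0$ are omitted.
\end{lemma}

\begin{proof}
Put $H_\ell=u_\ell^{s/2}$. Let $\nabla_iH_\ell$ be the array of differences between neighbors along axis $i$, set to zero in the last position. Concavity gives $u_I^{s/2-1}\delta_Iu\le2\osc_{I^*}H_\ell$. It therefore suffices to show that
\begin{equation}
 \sum_{\ell<L}\|\nabla_iH_\ell\|_2^2\le Cs'\|u\|_s^s,\qquad i=1,2.
 \label{eq:H}
\end{equation}
For $x,y\ge0$ we have
\begin{equation}
 (s-1)(y^{s/2}-x^{s/2})^2\le y^s-x^s-sx^{s-1}(y-x).
 \label{eq:convex}
\end{equation}
By homogeneity and continuity it is enough to take $x=1$. The inequality then reads $sy\le(2-s)y^s+2(s-1)y^{s/2}$, which is weighted AM--GM.

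\emph{The pyramid $E_\ell u$.} Integrate Eq.~\eqref{eq:convex} with $y=u_\ell$ and $x=u_{\ell+1}$. The linear term integrates to zero on each coarse cell, and summing over levels gives
\begin{equation}
 \sum_{\ell<L}\|H_\ell-H_{\ell+1}\|_2^2\le s'\|u\|_s^s.
 \label{eq:telescope}
\end{equation}
The adjoint $P_\ell^*$ averages a coarse array $H$ over the fine cells. On one axis, Jensen's inequality gives
\[
 \|\nabla P^*H\|_2^2\le\int_0^{n-h}|H(x+h)-H(x)|^2\,dx=\frac h{h'}\|\nabla H\|_2^2\le\frac23\|\nabla H\|_2^2.
\]
Averaging along the other axis is a contraction. Moreover, $H_\ell-P_\ell^*H_{\ell+1}$ is the average of $H_\ell-H_{\ell+1}$ over fine cells. Hence
\[
 \|\nabla_iH_\ell\|_2\le\sqrt{2/3}\,\|\nabla_iH_{\ell+1}\|_2+2\|H_\ell-H_{\ell+1}\|_2 .
\]
Take the $\ell^2$ norm over $\ell<L$ and absorb the first term on the right. Together with Eq.~\eqref{eq:telescope} and $\|\nabla_iH_L\|_2^2\le4\|u\|_s^s$, this proves Eq.~\eqref{eq:H}.

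\emph{The pyramid $S_\ell^*u$.} Put $\rho=U_\ell^*\one>0$ and $\bar u=u_{\ell+1}/\rho$. For a fine cell $I$ and a coarse cell $A$, let $\pi_{IA}=|I|\,U_\ell(I,A)$. Then $\sum_A\pi_{IA}=|I|$, $\sum_I\pi_{IA}=|A|\rho(A)$, and $\bar u(A)$ is the mean of $u_\ell$ with weights $\pi_{IA}$. Equation~\eqref{eq:convex} and Lemma~\ref{lem:parts} give
\[
 (s-1)\sum_{I,A}\pi_{IA}\bigl(H_\ell(I)-\bar u(A)^{s/2}\bigr)^2
 \le\|u_\ell\|_s^s-\int\rho^{1-s}u_{\ell+1}^s
 \le\|u_\ell\|_s^s-(1-C\eta_\ell)\|u_{\ell+1}\|_s^s .
\]
Given two adjacent fine cells, let $A$ contain the midpoint of their common edge. Both fine centers lie within $5/6$ of a coarse width from the center of $A$ along one axis, and within $1/2$ along the other. Both entries $U_\ell(I,A)$ are thus at least $1/12$. Consequently the double sum is at least $c\|\nabla_iH_\ell\|_2^2$. Summing over $\ell$ and using Eq.~\eqref{eq:uniform} proves Eq.~\eqref{eq:H}.
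\end{proof}

\begin{lemma}\label{lem:mixed}
Let $1<s\le3/2$ and $r=s'$. For any pyramids of $u,v\ge0$,
\[
 \sum_I|I|\,u_I^{2-s}(\delta_Iv)^2\le Cr\,\|u\|_s^{2-s}\|v\|_r^2 .
\]
\end{lemma}

\begin{proof}
Fix $\lambda>0$. Go through the cells with $u_I>\lambda$ from coarse to fine, and select a cell whenever its interior is disjoint from those already selected. Call the selected cells $I_j$. Each cell with $u_I>\lambda$ meets some $I_j$ of equal or coarser level, to which we assign it. Then $\widehat I\subset3\widehat I_j$. Apply Lemma~\ref{lem:energy} with exponent $2$ to the restriction of $v$ to the pixels contained in $3\widehat I_j$. This gives
\[
 \sum_{I\text{ assigned to }I_j}|I|(\delta_Iv)^2\le C\int_{3\widehat I_j}v^2\le C\int_{I_j}\cM(v^2).
\]
By Eq.~\eqref{eq:local}, each $I_j$ lies in $\{C\cM u>\lambda\}$. Sum over $j$ and integrate against $d(\lambda^{2-s})$. The sum in the lemma is then at most
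\[
 C\int(\cM u)^{2-s}\cM(v^2)\le C\|\cM u\|_s^{2-s}\|\cM(v^2)\|_{r/2},
\]
because $(2-s)/s+2/r=1$. Now use (F2), noting that $r/2\ge3/2$ and $2-s<1$.
\end{proof}

\subsection{Oscillation of Gaussian weights}

For $I\in Q_\ell$, let $\beta_I=\osc_{I^*}\alpha_\ell\in[0,1]$. The next lemma is the only place where the upper bound uses the form of the scores.

\begin{lemma}\label{lem:weights}
For either pyramid of $u\ge0$ and $1<s<\infty$,
\[
 \sum_I|I|\,\beta_Iu_I^s\le C^s\min(s'+\log K,\;L)\,\|u\|_s^s .
\]
The bound with $L$ holds for arbitrary weights in $[0,1]$.
\end{lemma}

\begin{proof}
The bound with $L$ follows level by level from Eq.~\eqref{eq:uniform}. For the other bound, let $\beta_\ell$ equal $\beta_I$ on each $I\in Q_\ell$ and zero outside $\Omega$. Let $\cA_\ell$ average over the centered square of side $2C_02^\ell$ in $\R^2$. These convolution operators are self-adjoint and commute. We first show that
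\begin{equation}
 \cA_\ell\beta_j\le\min(1,\;CK^52^{j-\ell}),\qquad j\le\ell.
 \label{eq:packing}
\end{equation}
For $I\in Q_j$, the values of $E_jq_j$ on $I^*$ are convex combinations of values of $q_j$ on the connected set $\widehat I$. By the intermediate value theorem,
\[
 \beta_I\le\int_\R\one\bigl[\,\{q_j=t\}\cap\widehat I\ne\emptyset\,\bigr]\,\sigma'(t)\,dt .
\]
The set $\{q_j=t\}$ is the zero set of $\sum_k(a_{k,j}-t)g_k-t\epsilon$. For $t\ne0$ this function is not identically zero, since it tends to $-t\epsilon$ at infinity. Consider the cells $I\in Q_j$ that meet a given square of side $2C_02^\ell$. Their enlargements $\widehat I$ are covered by an $M$-grid of mesh $2^j$ with $M\le C2^{\ell-j}$, and each cell of this grid meets at most $C$ enlargements. Apply Eq.~\eqref{eq:count} with $d=\kappa=2$, $D=0$ and $K+1$ terms. At most $CK^52^{\ell-j}$ of the enlargements meet $\{q_j=t\}$. Multiplying by $C4^{j-\ell}$ and using $\int\sigma'=1$ proves Eq.~\eqref{eq:packing}.

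Put $r=s'$, $m=r+\log K$, and
\[
 \gamma_\ell=\cA_\ell\beta_\ell,\qquad\omega_\ell=\Bigl(m+\sum_{j\le\ell}\gamma_j\Bigr)^2 .
\]
Pointwise, $\sum_\ell\gamma_\ell/\omega_\ell\le\int_m^\infty t^{-2}dt=1/m$. Also $0\le\gamma_j\le1$ and $\cA_\ell\gamma_j=\cA_j\cA_\ell\beta_j$. Minkowski's inequality and Eq.~\eqref{eq:packing} therefore give
\[
 (\cA_\ell\omega_\ell^r)^{1/(2r)}\le m+\sum_{i\ge0}\min(1,CK^52^{-i})^{1/(2r)}\le Cm .
\]
By the inequalities of H\"older and Jensen,
\[
 (\cA_\ell u)^s\le\cA_\ell(u^s/\omega_\ell)\,(\cA_\ell\omega_\ell^{r-1})^{1/(r-1)}\le Cm^2\cA_\ell(u^s/\omega_\ell).
\]
Equation~\eqref{eq:local} gives $u_I\le C\cA_\ell u$ on $I\in Q_\ell$. Hence
\[
 \sum_I|I|\beta_Iu_I^s\le C^s\sum_\ell\int\beta_\ell(\cA_\ell u)^s
 \le C^sm^2\int u^s\sum_\ell\frac{\gamma_\ell}{\omega_\ell}\le C^sm\|u\|_s^s.\qedhere
\]
\end{proof}

\subsection{Proof of the upper bound}
\label{sec:upper}

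Write $r=p^*$, $s=r'$ and $\Lambda=\min(r+\log K,L)$. Equation~\eqref{eq:uniform} gives $\|T\|_{p\to p}\le CL$, which is the claim when $r\ge L$. The range $3/2<p<3$ follows by interpolation from its endpoints, since the right side of Eq.~\eqref{eq:law} varies by a bounded factor there. It remains to prove $\|T\|_{p\to p}\le C\sqrt{r\Lambda}$ for $3\le r<L$.

By duality and splitting into positive and negative parts, it suffices to bound $|\langle Tf,w\rangle|$ for $f,w\ge0$ with $\|f\|_p=\|w\|_{p'}=1$. Use the pyramids $f_\ell=E_\ell f$ and $w_\ell=S_\ell^*w$. Then
\[
 \langle Tf,w\rangle=\langle\alpha_Lf_L,w_L\rangle+\sum_{\ell<L}\langle(\Id-U_\ell P_\ell)f_\ell,\;\alpha_\ell w_\ell\rangle .
\]
Apply Lemma~\ref{lem:parts} and $\osc_{I^*}(\alpha_\ell w_\ell)\le\delta_Iw+\beta_Iw_I$. The coarse term and the terms containing $\eta_\ell$ total at most $C$, by H\"older's inequality and Eq.~\eqref{eq:uniform}. Thus
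\begin{equation}
 |\langle Tf,w\rangle|\le C+C\sum_I|I|\,\delta_If\,\delta_Iw+C\sum_I|I|\,\beta_I\,\delta_If\,w_I .
 \label{eq:split}
\end{equation}
Of the two functions $f,w$, call $u$ the one normalized in $L^s$ and $v$ the one normalized in $L^r$. Lemmas~\ref{lem:energy} and~\ref{lem:mixed} give
\[
 X=\sum_I|I|u_I^{s-2}(\delta_Iu)^2\le Cr,\qquad Y=\sum_I|I|u_I^{2-s}(\delta_Iv)^2\le Cr .
\]
By Cauchy--Schwarz, the first sum in Eq.~\eqref{eq:split} is at most $\sqrt{XY}\le Cr\le C\sqrt{r\Lambda}$. If $f=v$, Lemma~\ref{lem:weights} bounds the second sum by
\[
 Y^{1/2}\Bigl(\sum_I|I|\beta_Iu_I^s\Bigr)^{1/2}\le C\sqrt{r\Lambda}.
\]
If $f=u$, the second sum is at most $X^{1/2}(\sum_I|I|\beta_Iu_I^{2-s}v_I^2)^{1/2}$. H\"older's inequality and Lemma~\ref{lem:weights}, at exponents $s$ and $r$, give
\[
 \sum_I|I|\beta_Iu_I^{2-s}v_I^2
 \le\Bigl(\sum_I|I|\beta_Iu_I^s\Bigr)^{(2-s)/s}\Bigl(\sum_I|I|\beta_Iv_I^r\Bigr)^{2/r}
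 \le(C^s\Lambda)^{(2-s)/s}(C^r\Lambda)^{2/r}\le C\Lambda .
\]
This proves the upper bound in Eq.~\eqref{eq:law}.

\subsection{Proof of sharpness}
\label{sec:lower}

Take $Q=(2^L,2^L)$ and images that depend only on $x_1$, so that norm ratios can be computed on one axis. A lift gives each child $3/4$ of its parent's value and $1/4$ of the value of the nearer neighbor of its parent. At the boundary, the parent replaces a missing neighbor. In particular, lifts preserve integrals and the value of the first cell. We also have
\begin{equation}
 S_\ell v\ge v/2\quad\text{for every array }v\ge0\text{ on level $\ell$ of one axis}.
 \label{eq:half}
\end{equation}
It suffices to check this for the indicator of a cell $I$. Two properties hold initially: the values on $I$ are at least $1/2$, and the two values adjacent to an interior endpoint of $I$ sum to $1$. A lift preserves the second property. It also preserves the first, because an inner value $y\ge1/2$ at such an endpoint produces $\frac34y+\frac14(1-y)\ge\frac12$.

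\paragraph{Realizing signs.}
Zero scores give $T=\Id/2$, so $\Gamma_p\ge1/2$. The difference of the operators with coefficients $a$ and $-a$ has the form of Eq.~\eqref{eq:T} with multipliers $\tanh(E_\ell q_\ell/2)$. We claim that
\begin{equation}
 \Bigl\|\sum_{\ell<m}S_\ell(\xi_\ell B_\ell f)\Bigr\|_p\le2\Gamma_p(K,L)\|f\|_p
 \label{eq:signed}
\end{equation}
for $m\le L$ and arrays $\xi_\ell(x_1)\in\{-1,0,1\}$ on $Q_\ell$ in two cases: (i) each $\xi_\ell$ is constant, or (ii) $2^m\le K$ and each $\xi_\ell$ vanishes outside $[0,2^m]$.

Give every primitive the covariance $\operatorname{diag}(\tau,1/\tau)$. Center primitive $k$ at $(k-\frac12,0)$ for $k\le2^L$, and put any surplus primitives at the origin. As $\tau\to0$, the sampled $\phi_k$ tends to $(1+\epsilon)^{-1}$ times the indicator of column $k$, and the surplus ones tend to zero. In case (i), put $a_{k,\ell}=A\xi_\ell$ and let $A\to\infty$ at fixed $\tau$, using $\phi_k>0$. In case (ii), put $a_{k,\ell}=A\xi_\ell(k-\frac12)$ for $k\le2^m$, let $\tau\to0$, and then let $A\to\infty$. All other coefficients are zero. This proves Eq.~\eqref{eq:signed}. If $f$ is supported on the first $K$ columns, it is the limit as $\tau\to0$ of fields on these same primitives. In that case Eq.~\eqref{eq:signed} also holds for the gain restricted to such fields.

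\paragraph{Constant signs.}
We show that $\Gamma_p\ge c\min(p^*,L)$. Put $m=\min(L,\lfloor p^*\rfloor-2)$, with $m=L$ if $p^*=\infty$. Since $\Gamma_p\ge1/2$, it suffices to obtain a norm ratio of at least $c\lfloor m/2\rfloor$ in Eq.~\eqref{eq:signed}.

For $p\ge2$, let $f=1$ on $[0,1]$, $f=3(-1)^{\ell+1}$ on $(2^\ell,2^{\ell+1}]$ for $\ell<m$, and $f=0$ elsewhere. The first entry of $E_\ell f$ is $(-1)^\ell$ for $\ell\le m$. With $\xi_\ell=(-1)^\ell$, the first output pixel is $2m$, whereas $\|f\|_p\le3\cdot2^{m/p}\le6$. If $p\le2+\log_2K$, then $f$ is supported on $2^m\le K$ columns.

For $p\le2$, let $f=\one_{[0,1]}$ and $v_\ell=S_\ell E_\ell f$, so that $S_\ell B_\ell f=v_\ell-v_{\ell+1}$. A lift extends a support of $k$ leading cells to at most $2k+1$, so $v_\ell$ vanishes outside $[0,2^{\ell+1}]$. By Eq.~\eqref{eq:half}, $v_\ell\ge2^{-\ell-1}$ on $[0,2^\ell]$. For $j<\lfloor m/2\rfloor$, give levels $2j$ and $2j+1$ a common sign $\zeta_j$, and give any remaining level the multiplier zero. The output is $\sum_j\zeta_j(v_{2j}-v_{2j+2})$. For independent uniform signs, its expected modulus is at least that of each summand. The modulus of summand $j$ has integral at least $1/4$ over $(2^{2j+1},2^{2j+2}]$, and these intervals are disjoint. Some choice of signs therefore gives $L^1$ norm at least $\lfloor m/2\rfloor/4$. The support has length at most $2^{m+1}$ and $m+1\le p'$, so the $L^p$ norm is at least $\lfloor m/2\rfloor/8$.

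\paragraph{Adapted signs.}
Now put $m=\min(L,\lfloor\log_2K\rfloor)$ and assume $p^*\le m$. We show that $\Gamma_p\ge c\sqrt{p^*m}$. Set $\theta_0=\frac13\sqrt{p^*/m}\le\frac13$.

We build $f$ on $[0,2^m]$ from level $m$ down to level $0$, and set it to zero elsewhere. A cell with value $x$ receives a step size $\theta(x)\ge0$ and splits into children with values $x-y$ and $x+y$. Their band values are $-y-b_1$ and $y-b_2$, where $b_1,b_2$ depend only on the level already built. Each of the conditions $|y+b_1|<\theta(x)$ and $|y-b_2|<\theta(x)$ excludes at most one of the three choices $-\theta(x),\theta(x),3\theta(x)$. We can therefore choose $|y|\le3\theta(x)$ so that both band values have modulus at least $\theta(x)$. Take $\xi_\ell=\operatorname{sign}B_\ell f$ on $[0,2^m]$ and zero elsewhere. By Eq.~\eqref{eq:half}, the output at a pixel of $[0,2^m]$ is at least half the sum of the step sizes of its $m$ ancestors. All means below are over $[0,2^m]$.

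For $p\ge2$, start from $x=0$ and set $\theta(x)=\theta_0\one[|x|<\pi/2]$. Then $|f|\le\pi/2+1<3$. Let $\varphi(x)=\one[|x|<\pi/2]\cos x$, which dominates $\cos x$ on $[-3,3]$. For $|x|<\pi/2$, the mean of $\varphi$ over the children is at least
\[
 \cos x\cos y\ge e^{-9\theta_0^2}\varphi(x),
\]
since $\cos y\ge e^{-y^2}$ for $|y|\le1$. Hence $\varphi(f)$ has mean at least $e^{-9\theta_0^2m}=e^{-p}$, and $|f|<\pi/2$ on at least this fraction of $[0,2^m]$. At those pixels all $m$ step sizes equal $\theta_0$. The norm ratio is thus at least $m\theta_0/(6e)$.

For $p\le2$, start from $x=1$ and set $\theta(x)=\theta_0x$. All values are nonnegative and every level has mean $1$, so the output has mean at least $m\theta_0/2$. The coefficients $\binom p{2k}$ are nonnegative for $1\le p\le2$. Therefore, for $|t|\le1$,
\[
 \tfrac12\bigl((1+t)^p+(1-t)^p\bigr)\le1+(2^{p-1}-1)t^2\le1+(p-1)t^2 .
\]
The mean of $f^p$ is thus at most $(1+9(p-1)\theta_0^2)^m\le e^{(p-1)p'}=e^p$. The norm ratio is at least $m\theta_0/(2e)$.

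In both cases $m\theta_0=\frac13\sqrt{p^*m}$, and $f$ is supported on $2^m\le K$ columns.

\paragraph{Combining the constructions.}
Keep $m=\min(L,\lfloor\log_2K\rfloor)$. If $p^*\le m$, the right side of Eq.~\eqref{eq:law} is at most $C\sqrt{p^*m}$, and adapted signs give the lower bound. If $p^*>m$, it is at most $C\min(p^*,L)$, and constant signs give the lower bound. This proves the second part of Theorem~\ref{thm}.

\subsection{Other scores and overshoot}
\label{sec:other}

For arbitrary score arrays, Section~\ref{sec:upper} applies with $\Lambda=L$. The matching lower bound is the Gaussian one with $K=2^L$.

For sinusoids it remains to prove the lower bound. On $Q=(2^L,2^L)$, let $\xi_\ell$ alternate $-1,+1,\dots$ along the first axis of $Q_\ell$. The score $-A\sin(\pi2^{-\ell}x_1)$ has sign $\xi_\ell$ at every pixel center. Letting $A\to\infty$ gives the analogue of Eq.~\eqref{eq:signed} for these signs, with $m=L$. Take $f=\sum_{\ell<L}\xi_\ell$, whose mean square is $L$, and write $f_\ell=E_\ell f$. Then $B_\ell f=\xi_\ell+f_{\ell+1}-U_\ell f_{\ell+1}$. With $k=L-\ell-1$, the array $f_{\ell+1}$ has $2^k$ entries along the first axis, the first equal to $-k$ and the last equal to $k$. The mean of $\xi_\ell f_{\ell+1}$ is zero. With the boundary values repeated, the mean of $\xi_\ell U_\ell f_{\ell+1}$ is
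\[
 2^{-k-1}\sum_{j=1}^{2^k}\tfrac14\bigl(f_{\ell+1}(j+1)-f_{\ell+1}(j-1)\bigr)=k2^{-k-1}\le\tfrac14 .
\]
Lifts on this grid preserve means, so $\sum_\ell S_\ell(\xi_\ell B_\ell f)$ has mean at least $3L/4$. The $L^2$ gain is therefore at least $\frac38\sqrt L$.

Finally, let the sources take values in $[0,1]$ and put $f=J^{(2)}-J^{(1)}$. Then $|f|\le1$ and $\operatorname{dist}(J^{\rm fus},[0,1])\le|Tf|$. For $p\ge2$, Eq.~\eqref{eq:law} gives
\[
 |\Omega|^{-1/p}\|Tf\|_p\le C\bigl(p+\sqrt{p\log2K}\bigr).
\]
Choose $p=c\min(t,t^2/\log2K)$, with $c$ small enough that the right side is at most $t/e$. If $p\ge2$, Markov's inequality bounds the fraction in Eq.~\eqref{eq:tail} by $e^{-p}$. If $p<2$, that fraction is at most $1\le e^{2-p}$. This proves the third part of Theorem~\ref{thm}. \qed

\end{document}
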